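# Trimming a heavy-tailed autoregression: the $n/\log n$ threshold and the persistence exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data in the Hall class, an estimator of the tail index $\xi$ that ignores the values of the top $k_0$ order statistics can attain the optimal rate $n^{-\rho/(2\rho+1)}$ only if $k_0=O(n^{2\rho/(2\rho+1)})$. We show that serial dependence removes this barrier, and we determine the one that replaces it. We consider a first order autoregression with an unknown coefficient in a compact subset of $(0,1)$. The innovations belong to a Hall class with known $\rho<\min(1,\xi)$, and their density obeys a power bound. In this model the optimal rate survives trimming if and only if $k_0=O(n/\log n)$. More generally, for all $k_0$ up to a small fixed proportion of the sample, we construct an estimator with rate $n^{-\rho/(2\rho+2-\theta)}$, where $\theta$ is the normalized persistence exponent of the series above the trimming level. A lower bound, valid at every model with non-negative innovations and a regular tail, matches this rate up to a constant factor.

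## 1 Introduction

Inference on a heavy tail rests on the largest observations, and these are often the least reliable ones. Suppose that $\mathbb P(X>x)$ decays like $x^{-1/\xi}$, with a relative error of order $x^{-\rho/\xi}$. Hall and Welsh [9] showed that the best rate for estimating the *tail index* $\xi$ from $n$ independent observations is $n^{-\rho/(2\rho+1)}$. The Hill estimator [10] attains it (see also [7]).

Bhattacharya, Kallitsis and Stoev [3] asked what remains possible if the top $k_0$ of the order statistics $X_{(n,n)}\ge\dots\ge X_{(1,n)}$ are corrupted. Their *trimmed Hill estimator* is

$$
\frac{k_0+1}{k-k_0}\log\frac{X_{(n-k_0,n)}}{X_{(n-k,n)}}+\frac1{k-k_0}\sum_{i=k_0+2}^k\log\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}} .
$$

It retains the Hall–Welsh rate when $k_0=o(n^{2\rho/(2\rho+1)})$. They left open the minimax rate for larger $k_0$ (see Section 7 of [3] and Remark 3.4 of [4]). Zou, Davis and Samorodnitsky [13] treat the related problem of missing extremes.

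For independent data there is little room for improvement. An elementary argument shows that an error of order $(k_0/n)^\rho$ is unavoidable (Proposition 3.4). In particular, trimming a fixed proportion of the sample rules out uniform consistency.

The situation changes for a time series such as

$$
X_t=\varphi X_{t-1}+Z_t,\qquad 0<\varphi<1. \tag{1.1}
$$

Trimming erases the height of an extreme episode but preserves its duration. A shock of size $u\varphi^{-j}$ holds the series above $u$ for about $j$ steps, so the durations carry information about the part of the tail that was erased. There is an obstacle, however. A long episode can also be produced by a chain of moderate shocks, and the trimmed data do not show which of the two occurred.

We determine the cost of this ambiguity. Under the assumptions of Section 2.1, and for $k_0/n$ below a small constant, the minimax rate is

$$
n^{-\rho/(2\rho+2-\theta)},\qquad\text{where } 1-\theta\asymp k_0/n. \tag{1.2}
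$$

Here $\theta$ is defined by the property that the probability of staying above the trimming level for $j$ steps decays like $\varphi^{j\theta/\xi}$. Consequently, trimming leaves the rate unchanged exactly when $k_0=O(n/\log n)$. A small positive break-down point is compatible with a polynomial rate, whose exponent tends to the Hall–Welsh exponent as the break-down point tends to zero.

Several ingredients have a history. Resnick and Stărică [12] study the Hill estimator for fully observed autoregressions. The role of $\varphi^{1/\xi}$ in the clustering of extremes is classical [6]. Recovering hidden durations from overlapping episodes is the idea behind busy period inference for the $M/G/\infty$ queue [5, 8]. Persistence exponents of autoregressions are studied in [2] and [11], the latter including regularly varying innovations. Our Proposition 2.1 is a form of the Sparre Andersen type factorization of Alsmeyer *et al* [1, Theorem 3], stated there for continuous symmetric innovations. We claim no novelty for this identity or for the existence of the exponent. To our knowledge, the estimator, the rate (1.2) and its lower bound are new.

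Section 2 introduces the estimator. Section 3 gives the upper and lower bounds, and Section 4 discusses their limitations. All proofs are in Section 5.

## 2 The Renewal Estimator

### 2.1 The model

Write $\alpha=1/\xi$ and $\bar F=1-F$. Fix constants

$$
0<\alpha_-<\alpha_+,\qquad 0<\varphi_-<\varphi_+<1,\qquad 0<\rho<\min(1,1/\alpha_+),\qquad B\ge\max(2,\,2\alpha_+,\,1/\alpha_-).
$$

Let $\mathcal D$ be the class of models $P=(\varphi,F)$ such that $\varphi\in[\varphi_-,\varphi_+]$ and $F$ has a density $f$ satisfying

$$
|\bar F(z)-Az^{-\alpha}|\le Bz^{-\alpha(1+\rho)}\quad(z\ge1),\qquad f(z)\le B(1\vee|z|)^{-\alpha-1}\quad(z\in\mathbb R), \tag{2.1}
$$

for some $\alpha\in[\alpha_-,\alpha_+]$ and $A\in[1/B,B]$. The data $X_1,\dots,X_n$ come from the stationary solution of (1.1), with i.i.d. innovations $Z_t\sim F$. Both $\varphi$ and $F$ are unknown.

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\mathcal D$. So does the level $u_0$, which we enlarge finitely many times. We fix $\rho<\rho_1<\rho_2<\min(1,1/\alpha_+)$ and put

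$$
q=\varphi^\alpha,\qquad \eta=\alpha\rho_2<\min(1,\alpha).
$$

**Definition.** An estimator is *$k_0$-trimmed* if it is a function of

$$
Y_t=\min\{X_t,\,X_{(n-k_0,n)}\},\qquad t=1,\dots,n.
$$

This is the strict upper break-down point $k_0/n$ of [3], with the time order retained. Such an estimator is unaffected if the top $k_0$ recorded values are replaced by arbitrary numbers not smaller than $X_{(n-k_0,n)}$. This covers both the inflated and the deflated outliers considered in [3].

### 2.2 The lengths of the trimmed episodes

Fix a level $u>0$. Let $\tau=\min\{t\ge1:X_t\le u\}$ and

$$
\pi_j=\mathbb P(\tau>j\mid X_0=u),\qquad p_j=u^{-\alpha}q^j,\qquad j\ge0.
$$

Thus $\pi_j$ is the probability of a long episode, while $p_j$ is the order of the probability of a single shock exceeding $u\varphi^{-j}$. To pass from one to the other, introduce the dual chain

$$
V_0=1,\qquad V_j=\frac{V_{j-1}-Z_j/u}{\varphi},\qquad \zeta=\inf\{j\ge1:V_j<1\},\qquad w_j=\mathbb P(\zeta=j).
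$$

**Proposition 2.1.** *For every $j\ge1$,*

$$
\pi_j=\sum_{l=1}^jw_l\,\pi_{j-l}. \tag{2.2}
$$

The weights $w_j$ isolate the contribution of a single shock, and they inherit the second order accuracy of $F$.

**Proposition 2.2.** *For $P\in\mathcal D$ and $u\ge u_0$, there is a number $H=A(1+O(u^{-\eta}))$ such that, for all $j\ge0$,*

$$
w_{j+1}\asymp p_j\qquad\text{and}\qquad w_{j+1}=Hp_j\big(1+O(p_j^{\rho}+q^{j\rho_1})\big). \tag{2.3}
$$

The probabilities $\pi_j$ decay strictly more slowly.

**Proposition 2.3.** *For $P\in\mathcal D$ and $u\ge u_0$, the equation $\sum_jw_j\lambda^{-j}=1$ has a unique root $\lambda=\lambda(u)\in(q,1)$. Define $\theta=\theta(u)$ by $\lambda=q^\theta$. Then $3/4\le\theta<1$, and*

$$
\pi_j\asymp u^{-\alpha}\lambda^j\asymp p_j^{\theta}\quad(j\ge1),\qquad 1-\theta\asymp\lambda-q\asymp u^{-\alpha}. \tag{2.4}
$$

*Moreover, $\lambda-q\sim\bar F(u)$ as $u\to\infty$.*

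The proofs are given in Section 5.2. We call $\theta$ the *normalized persistence exponent*.

### 2.3 The estimator

By (2.4), the decay rate of the episode lengths gives a biased estimate of $q$. We therefore invert (2.2) and use $w_{j+1}/w_j\approx q$.

The series does not actually start its episodes at $u$. This is easily corrected: for a stopping time $\sigma$, the process $X_{\sigma+j}+\varphi^j(u-X_\sigma)$ is a copy of the chain started at $u$. If $X_\sigma\le u$, this copy dominates the series. Its return below $u$ is therefore visible in the trimmed data.

Fix $a>0$ such that $\mathbb P(|Z_0|\le a)\ge1/2$ and $\mathbb P(|X_0|\le a)\ge1/2$ throughout $\mathcal D$ (see Lemma 5.1), and take $u_0>4a$. Let $g(x)=(-3a)\vee(x\wedge3a)$.

**Algorithm 1.** Put $\beta=\max(k_0/n,\,1/\log n)$, $n_1=\lfloor n/2\rfloor$ and $m=\lfloor n/8\rfloor$.

1. Let $\widehat u$ be the $\lceil n_1(\beta+n^{-1/3})\rceil$-th largest of $Y_1,\dots,Y_{n_1}$.
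2. Let $I=\{2\le t\le n_1:|Y_{t-1}|\le a\}$, and let $\bar y$ be the mean of $Y_{t-1}$ over $t\in I$. Let $\widehat\varphi$ be the smallest minimizer of $|\Psi|$ on $[\varphi_-,\varphi_+]$, where
$$\Psi(s)=\frac1n\sum_{t\in I}(Y_{t-1}-\bar y)\,g(Y_t-sY_{t-1}).$$
3. Let $\sigma_1$ be the first $t\ge n_1$ with $|Y_t|\le\widehat u$. For $i=1,\dots,m$, let
$$N_i=\min\{j\ge1:\ Y_{\sigma_i+j}+\widehat\varphi^{\,j}(\widehat u-Y_{\sigma_i})\le\widehat u\},$$
and, if $i<m$, let $\sigma_{i+1}$ be the first $t\ge\sigma_i+N_i$ with $|Y_t|\le\widehat u$.
4. Put $\widehat\pi_j=m^{-1}\sum_{i\le m}\mathbf 1\{N_i>j\}$ and, recursively, $\widehat w_j=\widehat\pi_j-\sum_{l=1}^{j-1}\widehat w_l\widehat\pi_{j-l}$.
5. Let $\widehat J=\min\{j\ge1:\ n(\widehat w_j\vee0)^{2\rho+2}\le\widehat\pi_j\}$, and return
$$\widehat\xi_{k_0}(n)=\frac{\log\widehat\varphi}{\log(\widehat w_{\widehat J+1}/\widehat w_{\widehat J})}.$$

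If some step is undefined, return $1$. We call $\widehat\xi_{k_0}(n)$ the *renewal estimator*. It is $k_0$-trimmed and requires no knowledge of $\theta$.

## 3 Optimality and Asymptotic Properties

### 3.1 Uniform consistency

By Lemma 5.1, we may fix $\beta_0\in(0,1/10]$, depending only on $\mathcal D$, with the following property. For $0<\beta\le2\beta_0$, the equation $\mathbb P(X_0>u_\beta)=\beta$ has a unique solution, and it satisfies $u_\beta\ge u_0+1$ and $u_\beta^{-\alpha}\asymp\beta$. Put $\theta_\beta=\theta(u_\beta)$ and $\theta_0=1$, and define

$$
r_n(P,k_0)=n^{-\rho/(2\rho+2-\theta_{k_0/n})}.
$$

By (2.4), uniformly over $P\in\mathcal D$ and $0\le k_0\le\beta_0n$,

$$
n^{-\frac{\rho}{2\rho+1}+c\frac{k_0}n}\ \le\ r_n(P,k_0)\ \le\ n^{-\frac{\rho}{2\rho+1}+C\frac{k_0}n}. \tag{3.1}
$$

**Theorem 3.1 (uniform consistency).** *The renewal estimator satisfies*

$$
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal D}\ \max_{0\le k_0\le\beta_0n}\ \mathbb P_P\Big(|\widehat\xi_{k_0}(n)-\xi|>M\,r_n(P,k_0)\Big)=0 .
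$$

The proof is given in Section 5.3.

### 3.2 The minimax lower bound

**Definition 3.2.** A model $P_0=(\varphi,F_0)\in\mathcal D$ is *regular* if:

- $F_0$ is concentrated on $[0,\infty)$, and $f_0(z)\ge B^{-1}z^{-\alpha-1}$ for $z\ge B$;
- $\alpha<\alpha_+$ and $A<B$;
- (2.1) holds with $B/2$ in place of $B$ and some $\rho_0>\rho$ in place of $\rho$.

Standard Pareto innovations with $\alpha\in[\alpha_-,\alpha_+)$ give regular models. So do Fréchet and absolute Student innovations, if $B$ is large enough.

**Theorem 3.3 (rate optimality).** *Let $P_0=(\varphi,F_0)$ be regular and let $0\le k_0=k_0(n)\le\beta_0n$. There are models $P_n=(\varphi,F_n)\in\mathcal D$, with $F_n=F_0$ on $(-\infty,n^c]$ and $r_n(P_n,k_0)\asymp r_n(P_0,k_0)$ for large $n$, such that every sequence of $k_0$-trimmed estimators $\widetilde\xi_n$ satisfies*

$$
\liminf_{n\to\infty}\ \max_{P\in\{P_0,P_n\}}\mathbb P_P\Big(|\widetilde\xi_n-\xi(P)|\ge c\,r_n(P,k_0)\Big)\ge\frac13 .
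$$

The proof is given in Section 5.3. The bound is local, and it applies even if $\varphi$ is known. The dependence of the rate on $\theta$ is therefore a feature of the problem itself.

### 3.3 How much can be trimmed?

For comparison, we record the elementary bound for independent data.

**Proposition 3.4.** *Let $X_1,\dots,X_n$ be i.i.d. with law $F$, and let $1\le k_0\le\beta_0n$. For every $k_0$-trimmed estimator $\widetilde\xi_n$, there is an $F$ satisfying (2.1) such that*

$$
\mathbb P_F\big(|\widetilde\xi_n-\xi|\ge c(k_0/n)^\rho\big)\ge1/3 .
$$

Thus, under independence, the Hall–Welsh rate requires $k_0=O(n^{2\rho/(2\rho+1)})$. For the autoregression, the threshold is much larger and does not involve $\rho$.

**Corollary 3.5.** *Let $0\le k_0(n)<n$. There exist $k_0$-trimmed estimators with error $O_P(n^{-\rho/(2\rho+1)})$, uniformly over $\mathcal D$, if and only if $k_0=O(n/\log n)$.*

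**Remark 3.6.** For non-negative regularly varying innovations, $\mathbb P(X_0>u)\sim\bar F(u)/(1-q)$ as $u\to\infty$ (see [6]). Proposition 2.3 then gives the price of a small break-down point $\beta$ explicitly:

$$
\frac{\rho}{2\rho+2-\theta_\beta}=\frac\rho{2\rho+1}-\frac{\rho}{(2\rho+1)^2}\,\frac{1-q}{q\log(1/q)}\,\beta+o(\beta),\qquad\beta\downarrow0 .
$$

## 4 Discussion

The amount of trimming that a tail index estimator can tolerate depends on the dynamics of the data. Over the class $\mathcal D$, the limit $n^{2\rho/(2\rho+1)}$ of [3] improves to $n/\log n$, and no further. Beyond that point, chains of moderate shocks produce most of the long episodes, and the persistence exponent measures the resulting loss.

The results have several limitations. The constant $\beta_0$ is small and not explicit, and we do not determine the rate for larger trimming proportions. The coefficient $\varphi$ is bounded away from zero, so the transition to independence is not covered. The exponent $\rho$ is known and smaller than $\min(1,\xi)$; the latter restriction enters through Proposition 2.2. As in [3], contamination acts on the recorded values, so it does not feed back into (1.1). Relaxing these conditions, and treating autoregressions of higher order, are open problems.

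## 5 Appendix

### 5.1 Auxiliary Lemmas

Let $S_j=\sum_{i=1}^j\varphi^{i-1}Z_i$, so that $S_\infty$ has the law of $X_0$. Since $\eta<\min(1,\alpha)$, we have $\mathbb E|Z_1|^\eta\le C$. Every subsum of $S_\infty$ therefore has absolute $\eta$-th moment at most $C$.

**Lemma 5.1.** *The following hold for $P\in\mathcal D$.*

(a) *For $1\le j\le\infty$, the density of $S_j$ is at most $\min\{B,\,C|y|^{-\alpha-1}\}$.*

(b) *For $u\ge u_0$ and $0<\varepsilon\le1$, we have $\mathbb P(u<X_0\le u+\varepsilon u)\ge cu^{-\alpha}\varepsilon^{1+1/\rho}$.*

(c) *For every interval $K$, we have ${\rm Var}\big(\sum_{t\le n}\mathbf 1\{X_t\in K\}\big)\le Cn$.*

*Proof.* (a) The bound $B$ comes from the summand $Z_1$. If $S_j=y$, then $|\varphi^{i-1}Z_i|\ge|y|/(i(i+1))$ for some $i$. The density of $\varphi^{i-1}Z_i$ at $z$ is at most $Bq^{i-1}|z|^{-\alpha-1}$. Conditioning on the other summands and summing over $i$ gives the bound $B|y|^{-\alpha-1}\sum_iq^{i-1}(i(i+1))^{\alpha+1}$.

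(b) Write $X_0=\varphi^iZ_{-i}+R$, where $\mathbb P(|R|\le u/2)\ge1/2$. By (2.1), given such a value of $R$, the probability in question is at least $q^iu^{-\alpha}(c_1\varepsilon-C_1q^{i\rho})$. Take the least $i\ge0$ with $C_1q^{i\rho}\le c_1\varepsilon/2$. Then $q^i\ge c\varepsilon^{1/\rho}$.

(c) By (a),

$$
|\mathbb P(X_j\in K\mid X_0)-\mathbb P(S_j\in K)|\le\min(1,\,2B\varphi^j|X_0|)\le(2B\varphi^j|X_0|)^\eta .
$$

Hence the covariance at lag $j$ is $O(\varphi^{j\eta})$. ∎

In particular, $\mathbb P(X_0>u)\asymp u^{-\alpha}$, and this function is strictly decreasing on $[u_0,\infty)$. Part (b) also shows that for every $c_1>0$ there is $c_2>0$ such that, for large $n$,

$$
\beta,\beta'\in\Big[\frac1{2\log n},\,2\beta_0\Big],\quad|\beta-\beta'|\le n^{-c_1}\quad\Longrightarrow\quad|u_\beta-u_{\beta'}|\le n^{-c_2}. \tag{5.1}
$$

The next lemma changes the index beyond a high level, in the spirit of [9].

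**Lemma 5.2.** *Let $P_0$ be regular. Put $\delta=\varepsilon x^{-\alpha\rho}$, and define $F_1$ by*

$$
\bar F_1(z)=\bar F_0(z)\quad(z\le x),\qquad\bar F_1(z)=\bar F_0(z)(z/x)^{-\delta}\quad(z>x).
$$

*If $0<\varepsilon\le c$ and $x\ge x_0(P_0)$, then $(\varphi,F_1)\in\mathcal D$, with exponent $\alpha+\delta$. The likelihood ratio $\ell=f_1/f_0$ equals $1$ up to $x$, and*

$$
-\delta\log(z/x)\le\log\ell(z)\le C\delta,\qquad z>x. \tag{5.2}
$$

*Proof.* For $z>x$,

$$
\ell(z)=(z/x)^{-\delta}\Big(1+\delta\frac{\bar F_0(z)}{zf_0(z)}\Big),
$$

which gives (5.2). Put $\alpha_1=\alpha+\delta$ and $A_1=Ax^\delta$. As $x\to\infty$, we have $\delta\to0$ and $x^\delta\to1$. So $\alpha_1$ and $A_1$ are admissible for large $x$, and

$$
f_1(z)\le e^{C\delta}x^\delta\tfrac B2(1\vee|z|)^{-\alpha_1-1}\le B(1\vee|z|)^{-\alpha_1-1}.
$$

For $z>x$, once $x^\delta\le 2$ and $\delta\rho\le\alpha(\rho_0-\rho)$,

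$$
|\bar F_1(z)-A_1z^{-\alpha_1}|\le\tfrac B2x^\delta z^{-\alpha(1+\rho_0)-\delta}\le Bz^{-\alpha_1(1+\rho)} .
$$

For $1\le z\le x$, we have $(x/z)^\delta-1\le2\delta\log(x/z)\le C\varepsilon z^{-\alpha\rho}$. Hence

$$
|\bar F_1(z)-A_1z^{-\alpha_1}|\le(\tfrac B2+C\varepsilon)\,x^{\delta(1+\rho)}z^{-\alpha_1(1+\rho)}\le Bz^{-\alpha_1(1+\rho)}.\qquad∎
$$

### 5.2 Proofs for Section 2

**Proof of Proposition 2.1.** Put $Z_i'=Z_i-(1-\varphi)u$ and $M_j=\sum_{i=1}^j\varphi^{-i}Z_i'$. If $X_0=u$, then $X_j-u=\varphi^jM_j$, so $\{\tau>j\}=\{M_1,\dots,M_j>0\}$. Also $u(V_j-1)=-\varphi^{-j}\sum_{i\le j}\varphi^{i-1}Z_i'$, so that

$$
\zeta=\inf\Big\{j:\sum_{i\le j}\varphi^{i-1}Z_i'>0\Big\}=\inf\{j:S_j>u(1-\varphi^j)\}. \tag{5.3}
$$

Partition $\{\tau>j\}$ according to the least $l\ge1$ with $M_{j-l}<M_j$. The $l$-th part equals

$$
\{M_1,\dots,M_{j-l}>0\}\cap\{M_j-M_{j-i}\le0\text{ for }1\le i<l,\ \ M_j-M_{j-l}>0\}.
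$$

These two events are independent. Since $M_j-M_{j-i}=\varphi^{-j}\sum_{r=1}^i\varphi^{r-1}Z'_{j-r+1}$, their probabilities are $\pi_{j-l}$ and $w_l$. ∎

Thus $(\pi_j)$ is the renewal sequence of the sub-probability law $(w_j)$. In particular,

$$
\pi_j\ge w_j,\qquad\pi_{i+j}\ge\pi_i\pi_j . \tag{5.4}
$$

**Proof of Proposition 2.2.** Let $v\ge1$, $x=uv$ and $\alpha\le s\le\alpha+\eta$. One step of the dual chain gives

$$
K_s(v):=\mathbb E[V_{j+1}^{-s};\,V_{j+1}\ge1\mid V_j=v]=\varphi^sv^{-s}\,\mathbb E\big[(1-Z/x)^{-s};\ 1-Z/x\ge\varphi/v\big].
$$

On $\{Z\le(1-\varphi)x\}$ the constraint holds, and $|(1-Z/x)^{-s}-1|\le C|Z/x|^\eta$. The complementary event has probability at most $Cx^{-\eta}$. On it, $r=1-Z/x$ has density at most $Cx^{-\alpha}$, so its contribution to $K_s(v)$ is at most

$$
Cx^{-\alpha}\int_{\varphi/v}^{\varphi}\Big(\frac{\varphi}{vr}\Big)^sdr\le Cx^{-\alpha}\int_0^1\Big(\frac{\varphi}{vr}\Big)^\eta dr\le Cu^{-\alpha}v^{-\alpha-\eta}.
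$$

Therefore $|K_s(v)-\varphi^sv^{-s}|\le Cu^{-\eta}v^{-\alpha-\eta}$. With $a_j(s)=\mathbb E[V_j^{-s};\zeta>j]$, this yields

$$
|a_{j+1}(s)-\varphi^sa_j(s)|\le Cu^{-\eta}a_j(\alpha+\eta),\qquad a_0(s)=1. \tag{5.5}
$$

Taking $s=\alpha+\eta$ and $u_0$ large, we obtain

$$
a_j(\alpha+\eta)\le(q^{1+\rho_2}+Cu^{-\eta})^j\le q^{j(1+\rho_1)} .
$$

Now divide (5.5) by $\varphi^{(j+1)s}$ and sum the increments, for $s=\alpha$ and for $s=\alpha(1+\rho)$. For some $H_0=1+O(u^{-\eta})$, we get

$$
a_j(\alpha)=q^j\big(H_0+O(u^{-\eta}q^{j\rho_1})\big),\qquad a_j(\alpha(1+\rho))\le Cq^{j(1+\rho)}.
$$

Next, $w_{j+1}=\mathbb E[\bar F(u(V_j-\varphi));\zeta>j]$. For $v\ge1$, (2.1) gives

$$
\bar F(u(v-\varphi))=A(uv)^{-\alpha}+O(u^{-\alpha}v^{-\alpha-\eta})+O\big((uv)^{-\alpha(1+\rho)}\big).
$$

This proves the expansion in (2.3) with $H=AH_0$, and also $w_{j+1}\le Cp_j$. The lower bound follows from $\bar F(u(v-\varphi))\ge\bar F(uv)\ge A(uv)^{-\alpha}/2$ and $a_j(\alpha)\ge q^j/2$. ∎

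**Proof of Proposition 2.3.** By (2.3), $\sum_jw_js^{-j}\asymp u^{-\alpha}/(s-q)$ for $q<s\le1$. This function is continuous and strictly decreasing. For large $u_0$, the root $\lambda$ therefore exists, is unique, and satisfies $\lambda-q\asymp u^{-\alpha}$. It follows that $1-\theta\asymp u^{-\alpha}$ and $\theta\ge3/4$.

The probability law $\widetilde w_j=w_j\lambda^{-j}$ has hazard rate

$$
\widetilde w_j\Big/\sum_{i\ge j}\widetilde w_i\ \asymp\ 1-q/\lambda\ \asymp\ u^{-\alpha},\qquad j\ge1. \tag{5.6}
$$

By (2.2), its renewal sequence is $\pi_j\lambda^{-j}$. Given the past, the probability of a renewal at time $j\ge1$ is one of the hazard rates (5.6). Hence $\pi_j\lambda^{-j}\asymp u^{-\alpha}$. Since $u^{\alpha(1-\theta)}=\exp\{O(u^{-\alpha}\log u)\}\asymp1$, this proves (2.4).

Finally, (2.3) gives $1=Hu^{-\alpha}\{(\lambda-q)^{-1}+O(1)\}$, so $\lambda-q\sim Au^{-\alpha}$. ∎

Because $\theta$ appears in the exponent of $n$, we need to control it to within $O(1/\log n)$.

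**Lemma 5.3.** *Let $(\varphi,F),(\varphi,F')\in\mathcal D$ and $u,u'\ge u_0$. If*

$$
|u-u'|+|\alpha-\alpha'|+\|F-F'\|_{TV}\le\Delta\le1/3,
$$

*then the corresponding exponents satisfy $|\lambda-\lambda'|+|\theta-\theta'|\le C/\log(1/\Delta)$.*

*Proof.* It suffices to treat $\lambda$, and we may assume $\lambda\ge\lambda'$. Put $b=u^{-\alpha}$ and $\kappa=\log(1/\Delta)$. By (2.4), $\lambda-\lambda'\le C(b+\Delta)$, which settles the case $b\le1/\kappa$. Otherwise $u\le\kappa^C$, so $(u')^{-\alpha'}\asymp b$ and $\lambda-\lambda'\le Cb$.

The two root equations give

$$
\sum_j\widetilde w_j'\big(1-(\lambda'/\lambda)^j\big)=\sum_j(w_j-w_j')\lambda^{-j}.
$$

By (5.6), the law $\widetilde w'$ puts mass at least $1/2$ on $\{j\ge c/b\}$. The left side is therefore at least $c(\lambda-\lambda')/b$.

By (5.3) and Lemma 5.1(a), $|w_j-w_j'|\le Cj\Delta$. For a small $c$, the terms on the right with $j\le c\kappa$ thus contribute at most $C\Delta^{1/2}$. By (5.6), the remaining terms contribute at most $Ce^{-cb\kappa}$. Hence $\lambda-\lambda'\le Cb(\Delta^{1/2}+e^{-cb\kappa})\le C/\kappa$. ∎

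### 5.3 Proofs for Section 3

**Proof of Theorem 3.1.** All statements below are uniform in $P$ and $k_0$. We write w.h.p. for "with probability tending to one", and $\mathcal F_t=\sigma(X_s,\,s\le t)$.

*Step 1: the level.* Let $u^-=u_{\beta+2n^{-1/3}}$ and $u^+=u_{\beta+n^{-1/3}/2}$. By Lemma 5.1(c) and Chebyshev's inequality, w.h.p. $X_{(n-k_0,n)}>u^+$, and the level $\widehat u$ computed from the $X_t$ lies in $[u^-,u^+]$.

On this event, $Y_t=X_t$ whenever either is at most $u^+$. The algorithm does not distinguish between values above $\max(\widehat u,4a)$. We may therefore analyze it with $X_t$ in place of $Y_t$. We also continue the series beyond time $n$, and check in Step 3 that this continuation is not used.

*Step 2: the coefficient.* Let $\gamma(y)=\mathbb Eg(Z+y)$. Then $\gamma'\ge1/2$ on $[-a,a]$. For $t\in I$, write

$$
g(X_t-sX_{t-1})=\gamma((\varphi-s)X_{t-1})+\epsilon_t(s).
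$$

For $i=0,1$, let $G_i(s)=n^{-1}\sum_{t\in I}X_{t-1}^i\epsilon_t(s)$. This function is Lipschitz. For each $s$, both $nG_i(s)$ and $nG_i'(s)$ are sums of bounded martingale differences. Hence

$$
\mathbb E\sup_s|G_i(s)|\le\mathbb E|G_i(\varphi)|+\int_{\varphi_-}^{\varphi_+}\mathbb E|G_i'(s)|\,ds\le Cn^{-1/2}.
$$

Writing the empirical covariance as a sum over pairs gives

$$
\Big|\sum_{t\in I}(X_{t-1}-\bar y)\,\gamma((\varphi-s)X_{t-1})\Big|\ge\frac{|\varphi-s|}2\sum_{t\in I}(X_{t-1}-\bar y)^2 ,
$$

and the left side vanishes at $s=\varphi$.

The interval $[-a,a]$ contains two intervals at distance at least $1/(6B)$, each with stationary probability at least $1/6$. By Lemma 5.1(c), the last sum is therefore at least $cn$ w.h.p. Since $|\Psi(\widehat\varphi)|\le|\Psi(\varphi)|$, we conclude that $\widehat\varphi-\varphi=O_P(n^{-1/2})$.

From now on we condition on $\mathcal F_{n_1}$, on the event that $\widehat u\in[u^-,u^+]$ and $|\widehat\varphi-\varphi|\le n^{-1/2}\log n$. All quantities of Section 2.2 refer to $u=\widehat u$. Note that $u^\alpha\le C\log n$.

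Let $J$ be the least integer with $p_J\le n^{-1/(2\rho+2-\theta)}$, and put $r=p_J^\rho$. Then $J\asymp\log n$. By (5.1) and Lemma 5.3, $\theta=\theta_\beta+O(1/\log n)$. If $\beta\ne k_0/n$, then both $\theta_\beta$ and $\theta_{k_0/n}$ equal $1+O(1/\log n)$. In either case, $r\asymp r_n(P,k_0)$.

By (2.3) and (2.4),

$$
nw_j^{2\rho+2}/\pi_j\asymp q^{(j-J)(2\rho+2-\theta)} .
$$

So there is a constant integer $L$ such that, with $J_1=J+L+1$,

$$
\frac{\widehat w_j}{w_j},\ \frac{\widehat\pi_j}{\pi_j}\in\big[\tfrac12,2\big]\ \text{ for all }1\le j\le J_1\quad\Longrightarrow\quad|\widehat J-J|\le L. \tag{5.7}
$$

*Step 3: the episodes.* Given $\mathcal F_{\sigma_i}$, the process $X_j'=X_{\sigma_i+j}+\varphi^j(u-X_{\sigma_i})$ is the chain started at $u$. It differs from the process defining $N_i$ by at most

$$
2u\sup_j|\widehat\varphi^{\,j}-\varphi^j|\le\Delta:=n^{-1/2}(\log n)^C .
$$

Let $\pi_j^*=\mathbb P(X_1,\dots,X_j>u-\Delta\mid X_0=u+\Delta)$. The chain is monotone in its starting point, so $\pi_{j+1}(u-\Delta)\ge\bar F(2u)\,\pi_j^*$. By (2.4),

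$$
\pi_j^*\le C\lambda(u-\Delta)^j\le Cq^{3j/4}.
$$

By Lemma 5.3, we also have $\pi_j^*\le C\lambda^j$ for $j\le J_1$.

The events $\{N_i>j\}$ and $\{X_1',\dots,X_j'>u\}$ can differ only if $X_1',\dots,X_j'>u-\Delta$ and $|X_l'-u|\le\Delta$ for some $1\le l\le j$. Hence, for $j\le J_1$,

$$
|\mathbb P(N_i>j\mid\mathcal F_{\sigma_i})-\pi_j|\le\sum_{l=1}^j\pi^*_{l-1}\,2B\Delta\,\pi^*_{j-l}\le\varepsilon_n\pi_j,\qquad\varepsilon_n:=n^{-1/2}(\log n)^{C}.
$$

The centered indicators are martingale differences in $i$. Therefore $e_j=\widehat\pi_j-\pi_j$ satisfies

$$
(\mathbb Ee_j^2)^{1/2}\le C\sqrt{\pi_j/n}+\varepsilon_n\pi_j,\qquad j\le J_1. \tag{5.8}
$$

For every $j\ge1$, we also have $\mathbb P(N_i>j\mid\mathcal F_{\sigma_i})\le C\min(u^{-\alpha},q^{3j/4})$. For large $u_0$, the conditional mean of $N_i$ is thus at most $3/2$, and its conditional variance is bounded. So $\sum_{i\le m}N_i\le n/4$ w.h.p.

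All waiting between episodes occurs at times when $|X_t|>u_0$. Take $u_0$ so large that $\mathbb P(|X_0|>u_0)\le1/16$. By Lemma 5.1(c), applied unconditionally, w.h.p. there are at most $n/8$ such times up to $n$. Hence w.h.p. all $m$ episodes are completed by time $n$.

*Step 4: the inversion.* We use formal power series, truncated after degree $J_1$. Absolute values and the order $\preceq$ are taken coefficientwise. Let

$$
\Pi=\sum_{j\ge0}\pi_js^j,\qquad W=\sum_{j\ge1} w_js^j,\qquad U=\sum_{j\ge0}\sqrt{\pi_j}\,s^j,\qquad\Gamma=\sum_{j\ge1}e_js^j .
$$

By (2.2), $D:=1-W=1/\Pi$. We have

$$
|D|\,\Pi\preceq2\Pi,\qquad|D|\,U\preceq2U,\qquad U^2\preceq(J_1+1)U. \tag{5.9}
$$

The first bound follows from (2.2), and the third from (5.4). The second follows from the Cauchy–Schwarz inequality:

$$
\sum_lw_l\sqrt{\pi_{j-l}}\le\Big(\sum_lw_l\Big)^{1/2}\Big(\sum_lw_l\pi_{j-l}\Big)^{1/2}\le\sqrt{\pi_j}.
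$$

By construction, $1-\widehat W=1/(\Pi+\Gamma)$. Therefore

$$
\widehat W-W=D^2\Gamma-D\sum_{i\ge2}(-D\Gamma)^i .
$$

By (5.8) and a union bound, the event $\Omega_n=\{|\Gamma|\preceq n^{-1/3}U\}$ holds w.h.p. On $\Omega_n$, (5.9) bounds the last term in absolute value by

$$
2\sum_{i\ge2}(2n^{-1/3})^i(J_1+1)^{i-1}\,U\preceq n^{-1/2}U
$$

for large $n$. Applying (5.8) and (5.9) to $D^2\Gamma$, we obtain

$$
\mathbb E\big[|\widehat w_j-w_j|;\,\Omega_n\big]\le C\big(\sqrt{\pi_j/n}+\varepsilon_n\pi_j\big),\qquad j\le J_1.
$$

By (2.3) and (2.4),

$$
\sum_{j=1}^{J_1}\frac{\sqrt{\pi_j/n}+\varepsilon_n\pi_j}{w_j}\le Cn^{-1/2}p_J^{\theta/2-1}\Big(1+\sqrt n\,\varepsilon_nJ_1\,p_J^{\theta/2}\Big)\le Cr .
$$

Here we used $n^{-1/2}\asymp p_J^{\rho+1-\theta/2}$ and $p_J\le n^{-c}$. Thus $\max_{j\le J_1}|\widehat w_j/w_j-1|=O_P(r)$. Since $\pi_j\ge w_j$, (5.8) gives the same bound for $\widehat\pi_j/\pi_j$.

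By (5.7), $|\widehat J-J|\le L$ w.h.p. Relation (2.3) now gives

$$
\widehat w_{\widehat J+1}/\widehat w_{\widehat J}=q+O_P\big(r+q^{J\rho_1}\big)=q+O_P(r),
$$

because $q^{J\rho_1}=(u^\alpha p_J)^{\rho_1}=o(p_J^\rho)$. Since $\xi=\log\varphi/\log q$ and $\widehat\varphi-\varphi=O_P(n^{-1/2})$, the theorem follows. ∎

The lower bound rests on the next lemma. One fully observed innovation carries information of order $\delta^2p_J$ about the perturbation. The lemma shows that one trimmed episode carries at most order $\delta^2p_J\cdot p_J/\pi_J$.

**Lemma 5.4.** *Let $P_0$ be regular and $u\ge u_0$. Let $P_1=(\varphi,F_1)$ be as in Lemma 5.2, with $x=u\varphi^{-J}$ and $J\ge J_0(P_0)$. For every starting point $y_0\in[0,u]$, the squared Hellinger distance between the laws of $(\tau,X_\tau)$ under $P_0$ and $P_1$ is at most $C\delta^2p_J^{2-\theta}$. Here $p_J$ and $\theta$ refer to $P_0$.*

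*Proof.* Under both models, $\tau<\infty$ a.s., by (2.4) and monotonicity in the starting point. Let $h_l^i(y)$, $y>u$, be the density of $X_l$ on $\{\tau>l\}$ under $P_i$.

The innovations are non-negative, so an exit at time $l+1\ge2$ requires $X_l\in(u,u/\varphi]$. The innovation at the exit time is at most $u$, and $f_0=f_1$ there. Revealing $X_{\tau-1}$ can only increase the Hellinger distance. The squared distance is therefore at most

$$
\sum_{l\ge1}\int_u^{u/\varphi}\frac{(h_l^1(y)-h_l^0(y))^2}{h_l^0(y)}\,dy. \tag{5.10}
$$

*Step 1: an envelope.* Let $G(y)=y^{-\alpha-1}\mathbf 1\{y>u\}$ and $\mu=q^{3/4}$. Under $P_0$, we have $h^0_{l+1}=\mathcal Lh_l^0$, where

$$
\mathcal Lh(y)=\mathbf 1\{y>u\}\,\varphi^{-1}\,\mathbb E\,h\big((y-Z)/\varphi\big).
$$

Splitting at $Z=(1-\varphi)y$, as in the proof of Proposition 2.2, gives

$$
\mathcal LG(y)\le qG(y)\Big(1+Cy^{-\eta}+Cy^{-\alpha}\int_{\varphi u/y}^\infty r^{-\alpha-1}dr\Big)\le q(1+Cu^{-\eta})G(y)\le\mu G(y).
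$$

Since $h_1^0(y)=f_0(y-\varphi y_0)\le CG(y)$ for $y>u$, it follows that $h_i^0\le C\mu^iG$ for all $i\ge1$.

*Step 2: the numerator.* Write $l=J+d$. On $\{X_l\le u/\varphi\}$, we have $Z_i\le x\varphi^{-(d-i+1)}$ for every $i\le l$. So $Z_i>x$ is possible only for $i\le d$, and the terms of (5.10) with $d\le0$ vanish. For $d\ge1$, (5.2) gives, on the same event,

$$
\Big|\prod_{i\le l}\ell(Z_i)-1\Big|\le C\delta d^2e^{C\delta d}\sum_{i=1}^d\mathbf 1\{Z_i>x\}. \tag{5.11}
$$

Fix $i\le d$ and work under $P_0$. On $\{\tau>i,\ Z_i>x\}$, the density of $X_i$ is at most $C\mu^iy^{-\alpha-1}\mathbf 1\{y>x\}$. Hence that of $\varphi^JX_i$ is at most $C\mu^iq^JG$.

The variable $X_{i+J}$ is obtained from $\varphi^JX_i$ by adding an independent copy of $S_J$. For $y>u$, splitting at $S_J=y/2$ and using Lemma 5.1(a), we get

$$
\mathbb E\,G(y-S_J)\le(y/2)^{-\alpha-1}+Cy^{-\alpha-1}\int G\le CG(y).
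$$

Now apply $\mathcal L$ for the remaining $d-i$ steps. The density of $X_l$ on $\{\tau>l,\ Z_i>x\}$ is then at most $C\mu^dq^JG\le C\mu^dp_J/u$. With (5.11), this yields

$$
|h^1_{J+d}(y)-h^0_{J+d}(y)|\le C\delta\,d^3e^{C\delta d}\mu^d\,p_J/u,\qquad u<y\le u/\varphi. \tag{5.12}
$$

*Step 3: the denominator.* We claim that for all $l$ larger than a constant,

$$
h_l^0(y)\ge c\,\pi_l/u,\qquad u<y\le u/\varphi. \tag{5.13}
$$

By regularity, $h_1^0\asymp G$ uniformly in $y_0\in[0,u]$. We may therefore assume that $y_0=u$.

By (2.4), there is a constant integer $L$ with $\pi_{i+L}\le\pi_i/2$ for all $i\ge0$. If $\tau>i$ and $X_i>u\varphi^{-L}$, then $\tau>i+L$. Hence

$$
\mathbb P(\tau>i,\ X_i\le u\varphi^{-L})\ge\pi_i/2 .
$$

Choose a constant integer $L'$ with $\varphi^{L'-L}\le1/4$. For $0\le i\le l-L'$, let

$$
R_i=\sum_{r=i+2}^l\varphi^{l-r}Z_r,\qquad E_i=\{\tau>i,\ \ X_i\le u\varphi^{-L},\ \ R_i\le(1-\varphi)u/4\}.
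$$

The event $E_i$ is independent of $Z_{i+1}$, and $\mathbb P(E_i)\ge\pi_i/4$ for large $u_0$. We have

$$
X_l=\varphi^{l-i}X_i+\varphi^{l-i-1}Z_{i+1}+R_i .
$$

On $E_i\cap\{u<X_l\le u/\varphi\}$, the middle term lies in $[u/2,u/\varphi]$. So $i+1$ is the last index $r\le l$ with $\varphi^{l-r}Z_r\ge u/2$, and these events are disjoint for different $i$. They imply $\tau>l$, because $X_r\ge(X_l-R_i)/\varphi>u$ for $i<r<l$.

On $[u/2,u/\varphi]$, the middle term has density at least $cq^{l-i-1}u^{-\alpha-1}\ge cw_{l-i}/u$. Using $w_{j+L'-1}\asymp w_j$ and (2.2), we obtain

$$
h_l^0(y)\ge\frac cu\sum_{i=0}^{l-L'}\pi_iw_{l-i}\ge\frac cu\,\pi_{l-L'+1}\ge\frac cu\,\pi_l .
$$

This proves (5.13).

*Step 4: summation.* By (2.4), $\pi_{J+d}\ge cp_J^\theta q^d$. Inserting (5.12) and (5.13) into (5.10) gives the bound

$$
C\delta^2p_J^{2-\theta}\sum_{d\ge1}d^6\big(e^{C\delta}q^{1/2}\big)^d .
$$

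For large $J$, we have $e^{C\delta}\le q^{-1/4}$, so the series is bounded. ∎

**Proof of Theorem 3.3.** We take $F_n$ from Lemma 5.2, with a small constant $\varepsilon$ and a level $x\ge n^c$ chosen below. Then $|\xi(P_n)-\xi(P_0)|\asymp\delta=\varepsilon x^{-\alpha\rho}$, and $\|F_n-F_0\|_{TV}\le Cx^{-\alpha}$.

We first compare the stationary laws. Take $M=\lceil C\log n\rceil$ such that $R=S_\infty-S_M$ satisfies $\mathbb E|R|^\eta\le1/n$ under both models. Replacing the first $M$ innovations by innovations from $F_0$ costs at most $CMx^{-\alpha}$ in total variation. Removing $R$ then costs at most $\mathbb E\|f_0(\cdot-R)-f_0\|_1=o(1)$ in total variation, and at most $\mathbb E\min(1,B|R|)\le C/n$ in Kolmogorov distance. So the two stationary laws are within $o(1)$ in total variation, and within $n^{-c}$ in Kolmogorov distance.

*Case $k_0\le n/\log n$.* By (3.1), both rates are of order $n^{-\rho/(2\rho+1)}$. Take $x^\alpha=n^{1/(2\rho+1)}$, so that $\delta=\varepsilon n^{-\rho/(2\rho+1)}$. By (5.2), the squared Hellinger distance between $F_0$ and $F_n$ is at most

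$$
C\delta^2\int_x^\infty(1+\log(z/x))^2f_0(z)\,dz\le C\delta^2x^{-\alpha}=C\varepsilon^2/n .
$$

The data are a function of the independent variables $X_0,Z_1,\dots,Z_n$. Their two laws are therefore within $C\varepsilon+o(1)$ in total variation.

*Case $k_0>n/\log n$.* Put $\beta=k_0/n$, and let $u=u_{\beta-n^{-1/3}}$ and $\theta=\theta(u)$ be computed under $P_0$. Let $J$ be the least integer with $p_J\le n^{-1/(2\rho+2-\theta)}$, and take $x=u\varphi^{-J}$. Then $\delta=\varepsilon p_J^\rho$.

By (5.1) and the Kolmogorov bound, the levels $u$, $u_\beta(P_0)$ and $u_\beta(P_n)$ are within $n^{-c}$ of one another. By Lemma 5.3, the three corresponding exponents differ by $O(1/\log n)$. Hence

$$
p_J^\rho\asymp r_n(P_0,k_0)\asymp r_n(P_n,k_0).
$$

Given $X_0\in[0,u]$, the clipped series $(X_t\wedge u)_{t\le n}$ is determined by the durations and end points of the first $n$ returns to $[0,u]$. These form a Markov chain. By Lemma 5.4, its two transition kernels have squared Hellinger distance at most

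$$
C\varepsilon^2p_J^{2\rho+2-\theta}\le C\varepsilon^2/n,
$$

uniformly in the state. The Hellinger affinity over $n$ steps is thus at least $(1-C\varepsilon^2/n)^n$. Since $\mathbb P_{P_0}(X_0>u)\le\beta_0$, the two laws of the clipped series are within $\beta_0+C\varepsilon+o(1)$ in total variation.

By Lemma 5.1(c), under $P_0$, w.h.p. at most $k_0$ observations reach $u$. This event is determined by the clipped series, and on it so is $(Y_t)$. Coupling the two clipped series therefore shows that the laws of $(Y_t)$ are also within $\beta_0+C\varepsilon+o(1)$.

*Conclusion.* In both cases, for small $\varepsilon$ and large $n$, the total variation distance between the laws of $(Y_t)$ is at most $1/4$. The two probabilities of an error of at least $|\xi(P_n)-\xi(P_0)|/2$ then sum to at least $3/4$. This proves the theorem. ∎

**Proof of Proposition 3.4.** Let $F_0$ be standard Pareto with $\alpha=(\alpha_-+\alpha_+)/2$. Apply Lemma 5.2 with $x^{-\alpha}=k_0/(4n)$. We take $\beta_0$ small enough that $x\ge x_0$ for this fixed law.

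The two samples can be coupled so that they agree after clipping at $x$. By Markov's inequality, with probability at least $3/4$, at most $k_0$ values exceed $x$. The two trimmed samples then coincide, while the tail indices differ by at least $c(k_0/n)^\rho$. The two error probabilities again sum to at least $3/4$. ∎

**Proof of Corollary 3.5.** Sufficiency follows from Theorem 3.1 and (3.1).

For necessity, put $k_0'=\min(k_0,\lfloor\beta_0n\rfloor)$. Every $k_0$-trimmed estimator is also $k_0'$-trimmed. If $k_0\log n/n\to\infty$ along a subsequence, then (3.1) shows that

$$
\inf_{P\in\mathcal D}\ n^{\rho/(2\rho+1)}\,r_n(P,k_0')\to\infty
$$

along that subsequence. Now apply Theorem 3.3 with Pareto innovations. ∎
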